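# Structural Discovery with Partial Ordering Information: Linear Convergence with a Joint Slack Update, and Non-Convergence without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Lei and Michailidis (2023) estimate a structural vector autoregression under acyclicity and partial ordering constraints with a six-block ADMM. Their main result asserts convergence to a stationary point from every initial point. We show that this assertion is false, and that a stronger one holds once the slack variables are updated jointly with the sparse structural matrix. The modified iteration converges linearly to a global minimizer of the same subproblem. This holds for all data, penalty parameters, initial points and fixed block orders. If the subproblem is infeasible, the primal iterates still converge linearly, to an optimal point of least violation. No strong convexity or nondegeneracy is assumed. In contrast, the original iteration has an attracting cycle of period 12 on an open set of data, and it fails on some feasible problem for every positive choice of its tuning parameters.

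*Keywords:* Structural Vector Autoregression, Acyclicity Constraints, multi-block ADMM, Linear Convergence

## 1 Introduction

A structural vector autoregression (SVAR) separates the simultaneous effects among a collection of time series from their delayed effects. The simultaneous effects are commonly required to form a directed acyclic graph (DAG). In economics and genomics, subject knowledge often excludes some arrows of this graph in advance.

Lin, Lei and Michailidis (2023), henceforth LLM, combine such exclusions with the acyclicity constraints of Yuan et al. (2019). Their procedure alternates between choosing a binary mask and solving a constrained regression by the alternating direction method of multipliers (ADMM). Their Proposition 1 states that this ADMM converges to a stationary point of its augmented Lagrangian. This paper corrects and strengthens that guarantee.

### 1.1 Related work

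**Multi-block ADMM.** Direct ADMM can diverge with three blocks (Chen et al., 2016), even when the third constraint matrix is the identity (Xu and Wang, 2026). These examples use specially designed constraint matrices, so they do not decide the LLM iteration, whose constraints are prescribed. General convergence results use strong convexity (Lin, Ma and Zhang, 2015), a small dual step (Hong and Luo, 2017), or symmetric sweeps (Chen et al., 2018).

Two positive results are closest to ours. Chen et al. (2019) prove convergence, with a sublinear rate, for two blocks with a coupled quadratic objective. Wei and Ozdaglar (2012) obtain a sublinear rate for sequential ADMM with a separable objective and pairwise consensus constraints. Our energy inequality extends their edge-by-edge argument to quadratic couplings.

**Linear rates and infeasibility.** Separable two-block ADMM converges linearly on solvable piecewise linear-quadratic problems (Yang and Han, 2016; see also van Treek et al., 2025). On infeasible problems its increments yield certificates (Banjac et al., 2019). For a primal-dual method on infeasible linear programs, Applegate et al. (2021) prove convergence to a ray, and an eventual linear rate under strict complementarity. We borrow their idea of passing to an auxiliary feasible problem. We also use the result of Lins (2022) that convergent orbits of piecewise affine nonexpansive maps converge linearly.

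**Contribution.** Proposition 1 gives linear convergence of a five-block iteration with a coupled objective, one sweep and a full dual step. It requires none of strong convexity, feasibility, strict complementarity or a restriction on the penalty. The proof covers any number of polyhedral blocks, provided each constraint and each squared residual involves two blocks. Propositions 2 and 3 give two different ways in which the original iteration fails on feasible problems.

Section 2 fixes notation. Section 3 presents the algorithm and its convergence, and Section 4 the counterexamples. Supporting proofs are in the appendices.

## 2 Problem Statement

Consider the model $X_t=AX_t+B_1X_{t-1}+\dots+B_dX_{t-d}+\epsilon_t$ in $\mathbb R^p$, $p\ge2$. Let $\mathbf X\in\mathbb R^{n\times p}$ contain the observations and $\mathbf Y\in\mathbb R^{n\times dp}$ their lags. With $B=(B_1,\dots,B_d)$, put
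$$\ell(A,B)=\tfrac1{2n}\|\mathbf X-\mathbf XA^\top-\mathbf YB^\top\|^2,\qquad \Sigma=\mathbf X^\top\mathbf X/n .$$
Unmarked norms are Euclidean or Frobenius. Prior information restricts $A$ to a coordinate subspace $\mathcal P_A$ of the matrices with zero diagonal. We call its free entries *permitted*.

**The masked problem.** An index $e=(i,j)$, $i\ne j$, stands for the arrow $j\to i$. Fix $\tau>0$ and a mask $w_e\in\{0,1\}$. Define vectors indexed by all arrows by
$$(Dx)_{ij}=x_i-x_j,\qquad (c_k)_{ij}=\tau\,\mathbb I(j\ne k),\qquad m_e(A)=w_e|A_e|+\tau(1-w_e).$$
Let $\nu_k\in\mathbb R^p$ be $\tau$ times the $k$th column of the matrix $\boldsymbol\lambda$ of LLM. Their subproblem is
$$\begin{aligned}&\min\ \ell(A,B)+\mu_A\|A\|_1+\mu_B\|B\|_1\\ &\text{subject to } A\in\mathcal P_A,\quad m(A)+\xi_k=D\nu_k+c_k,\quad \xi_k\ge0\quad(k=1,\dots,p).\end{aligned}\tag{1}$$
We call $w$ *acyclic* if the arrows with $w_e=0$ form a DAG.

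**The augmented Lagrangian.** Write $\Theta=(A,\tilde A,B,\tilde B,\nu,\xi)$ and $\Psi=(U_A,U_B,y)$. The primal domain $\mathcal D$ requires $A,\tilde A\in\mathcal P_A$, $\xi\ge0$ and $\mathbf 1^\top\nu_k=0$. The last condition is the normalization produced by the LLM update. For $\rho>0$, set
$$\mathcal R(\Theta)=\big(A-\tilde A,\ B-\tilde B,\ (m(\tilde A)+\xi_k-D\nu_k-c_k)_k\big),$$
$$L_\rho(\Theta,\Psi)=\ell(A,B)+\mu_A\|\tilde A\|_1+\mu_B\|\tilde B\|_1+\rho\langle\Psi,\mathcal R(\Theta)\rangle+\tfrac\rho2\|\mathcal R(\Theta)\|^2 .$$

**The original iteration.** Algorithm 2 of LLM minimizes $L_\rho$ in $A,\tilde A,B,\tilde B,\nu,\xi$, in that order. It then sets $\Psi\leftarrow\Psi+\mathcal R(\Theta)$. Using current values, write $z=A+U_A$ and $\kappa_k=D\nu_k+c_k-y_k$. A permitted entry with $w_e=1$ is updated by
$$\tilde A_e\leftarrow\operatorname{sign}(z_e)\left(\frac{|z_e|-\mu_A/\rho+\sum_k(\kappa_{ek}-\xi_{ek})}{1+p}\right)^{+},\tag{2}$$
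and the slack update is
$$\xi_{ek}\leftarrow\big(\kappa_{ek}-m_e(\tilde A)\big)^+.\tag{3}$$

## 3 A Linearly Convergent Estimation Procedure

### 3.1 The proposed algorithm

We keep $L_\rho$ and the dual update, and treat $(\tilde A,\xi)$ as one block.

> **Algorithm 1.** Fix any order of the five blocks $A$, $(\tilde A,\xi)$, $B$, $\tilde B$, $\nu$. Starting from $\Theta^{(0)}\in\mathcal D$ and any $\Psi^{(0)}$, repeat:
>
> 1. Minimize $L_\rho$ over each block in turn, within $\mathcal D$.
> 2. Set $\Psi\leftarrow\Psi+\mathcal R(\Theta)$.

The joint step has a closed form (Appendix A). For a permitted entry with $w_e=1$, sort $\kappa_{e(1)}\le\dots\le\kappa_{e(p)}$ and replace (2) by
$$\tilde A_e\leftarrow\operatorname{sign}(z_e)\left(\min_{0\le l\le p}\frac{|z_e|-\mu_A/\rho+\kappa_{e(1)}+\dots+\kappa_{e(l)}}{1+l}\right)^{+}.\tag{4}$$
Apply (3) immediately afterwards. All other formulas are unchanged, so the extra cost is one sort per entry.

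### 3.2 Convergence analysis

The proof below shows that $\mathcal R(\mathcal D)$ is a polyhedron. Let $v$ be its element of least norm.

**Proposition 1.** *For any data and any $\rho>0$ there is $q\in(0,1)$ with the following property. For every $\mathcal P_A$, $w$, $\tau>0$, $\mu_A,\mu_B\ge0$, block order and initial point, there are $\Theta^*,\Psi^*$ and $C$ such that Algorithm 1 satisfies*
$$\|\Theta^{(s)}-\Theta^*\|+\|\Psi^{(s)}-sv-\Psi^*\|\le Cq^s\qquad(s\ge0).\tag{5}$$

*(a) If $w$ is acyclic, then $v=0$ and the limit is a global minimizer of (1). Moreover, $(\Theta^*,\Psi^*)$ is a saddle point of $L_\rho$.*

*(b) Otherwise $v\ne0$, problem (1) is infeasible, and $L_\rho$ has no stationary point. The limit has $A^*=\tilde A^*$ and $B^*=\tilde B^*$. It minimizes the objective of (1) among the points of $\mathcal D$ at which $\|\mathcal R\|$ is smallest.*

The argument uses four lemmas from Appendix B. After a change of variables, every interaction involves only two blocks, which makes the iteration nonexpansive (Lemma 1). An induction along the update order excludes persistent oscillation (Lemma 2). Polyhedrality gives the rate (Lemma 3). Finally, after subtracting $sv$ from the multiplier, every run is eventually a run on a feasible problem (Lemma 4).

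*Proof of Proposition 1.* Put $\eta_k=m(\tilde A)+\xi_k$. This is a bi-Lipschitz change of variables inside one block, so it does not alter Algorithm 1. The condition $\xi\ge0$ becomes $\eta_k\ge m(\tilde A)$, which defines a convex polyhedron. The residual becomes
$$\big(A-\tilde A,\ B-\tilde B,\ (\eta_k-D\nu_k-c_k)_k\big).$$
Each of its three parts is affine and involves two blocks. The same holds for the residual $(\mathbf X-\mathbf XA^\top-\mathbf YB^\top)/\sqrt{n\rho}$ of the loss. Also, $D$ is injective on vectors with sum zero. Hence $L_\rho/\rho$ has the form (6) of Appendix B.

By Lemmas 2 and 4, $(\Theta^{(s)},\Psi^{(s)}-sv)$ converges, and the primal limit is optimal subject to $\mathcal R=v$. The first two parts of $v$ vanish, because one can set $A=\tilde A$ and $B=\tilde B$ without changing the third.

For the rate, write each block step as a quadratic program, with auxiliary variables for the absolute values. For each active set, its optimality conditions are linear equations and inequalities in the old state, the new iterate and the multipliers of that program. The quantities $\tau,\mu_A,\mu_B,v$ occur only on right-hand sides. The face restrictions in Lemma 4 merely turn some domain inequalities into equations. By Fourier–Motzkin elimination, the graph of the iteration map is therefore a finite union of polyhedra, with normals from a finite set independent of these quantities. There are finitely many masks, subspaces $\mathcal P_A$, faces and orders. Lemma 3 thus gives (5) with a common $q$.

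Suppose $w$ is acyclic, and take $A=0$. Set $\nu_{ik}=\tau$ if a nonempty path of arrows with $w_e=0$ leads from $k$ to $i$, and $\nu_{ik}=0$ otherwise. Then $\nu_{kk}=0$, and $\nu_k$ does not decrease along those arrows. It follows that $m(0)\le D\nu_k+c_k$, which centering $\nu_k$ preserves. So $v=0$. By Lemma 2 the limit is a Karush–Kuhn–Tucker (KKT) pair of a convex problem, and hence a saddle point.

Suppose instead that the arrows with $w_e=0$ contain a simple cycle, and let $k$ be one of its nodes. Summing $m(\tilde A)+\xi_k-D\nu_k-c_k$ around the cycle gives at least $\tau$. Thus $\mathcal R$ never vanishes on $\mathcal D$, and neither does $\nabla_\Psi L_\rho=\rho\mathcal R$. ∎

*Remark 1.* One could also merge $A$ with $B$ and arrange all updates in two groups. Linear convergence for acyclic masks would then follow from two-block theory. Proposition 1 retains the separate regressions, allows every order, and covers every mask.

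*Remark 2.* The proof in LLM claims that dual steps decrease $L_\rho$ (their Lemma 2) and that $L_\rho$ is coercive (their Lemma 4). A dual step in fact increases $L_\rho$ by $\rho\|\mathcal R(\Theta)\|^2$, and $L_\rho$ is affine in $\Psi$. Part (b) shows that their statement needs an acyclic mask. The next section shows that adding this hypothesis is not enough.

## 4 Synthetic Counterexamples

Both constructions have $d=1$, an acyclic mask and a strongly convex loss. They are given in Appendix C. The first uses $w\equiv1$, the mask with which the LLM procedure starts.

**Proposition 2.** *There are $p_0$ and $\varepsilon_0>0$ such that the following holds. Let $p\ge p_0$, $\rho,\tau,\mu_B>0$, $0<\mu_A\le\varepsilon_0\rho\tau$ and $w\equiv1$. For a suitable $\mathcal P_A$, there is a nonempty open set of pairs (time series, initial point) on which the LLM iterates $\tilde A^{(s)}$ approach a cycle of least period 12.*

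This cycle is driven by sign changes in (2). The second failure involves no sign changes. It comes from the three blocks $\tilde A,\nu,\xi$ sharing one constraint.

**Proposition 3.** *Let $h_0>0$, and let $p$ be sufficiently large in terms of $h_0$. For all $\rho,\tau,\mu_A,\mu_B>0$, there are a time series, a subspace $\mathcal P_A$, an acyclic mask and a saddle point of $L_\rho$ such that every neighborhood of the saddle point contains an entire non-convergent LLM orbit. If $\tau$ and $\mu_A/\rho$ are sufficiently small in terms of $p$ and $h_0$, one can also arrange $\|\Sigma\|_{\rm op}\le2h_0\rho$.*

Thus no fixed positive tuning restores the original statement. Neither does a condition $\rho\ge C\|\Sigma\|_{\rm op}$ with an absolute constant $C$, nor a start close to a solution.

## 5 Conclusion

The LLM iteration can fail on feasible problems with a strongly convex loss. Updating $\tilde A$ and $\xi$ together gives linear convergence on every masked problem, to a global minimizer whenever that problem is feasible.

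Like the statement of LLM, our result concerns a fixed mask. It does not assert global optimality over all DAGs. The constant $q$ is not explicit, and the counterexamples use nonzero initial values of the auxiliary variables.

## References

- Applegate, D., M. Díaz, H. Lu and M. Lubin (2021). Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. arXiv:2102.04592.
- Banjac, G., P. Goulart, B. Stellato and S. Boyd (2019). Infeasibility detection in the alternating direction method of multipliers for convex optimization. *J. Optim. Theory Appl.* 183.
- Chen, C., B. He, Y. Ye and X. Yuan (2016). The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* 155.
- Chen, C., M. Li, X. Liu and Y. Ye (2019). Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms. *Math. Program.* 173.
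- Chen, L., D. Sun, K.-C. Toh and N. Zhang (2018). A unified algorithmic framework of symmetric Gauss-Seidel decomposition based proximal ADMMs for convex composite programming. arXiv:1812.06579.
- Hong, M. and Z.-Q. Luo (2017). On the linear convergence of the alternating direction method of multipliers. *Math. Program.* 162.
- Lin, J., H. Lei and G. Michailidis (2023). Structural discovery with partial ordering information for time-dependent data with convergence guarantees. arXiv:2311.15434.
- Lin, T., S. Ma and S. Zhang (2015). On the global linear convergence of the ADMM with multiblock variables. *SIAM J. Optim.* 25.
- Lins, B. (2022). Convergence of iterates in nonlinear Perron-Frobenius theory. arXiv:2207.14098.
- Rockafellar, R. T. (1973). A dual approach to solving nonlinear programming problems by unconstrained optimization. *Math. Program.* 5.
- van Treek, K., J. F. Peña, J. C. Vera and L. F. Zuluaga (2025). Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540.
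- Wei, E. and A. Ozdaglar (2012). Distributed alternating direction method of multipliers. *IEEE Conference on Decision and Control.*
- Xu, K. and X. Wang (2026). AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396.
- Yang, W. H. and D. Han (2016). Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems. *SIAM J. Numer. Anal.* 54.
- Yuan, Y., X. Shen, W. Pan and Z. Wang (2019). Constrained likelihood for reconstructing a directed acyclic Gaussian graph. *Biometrika* 106.
- Ziegler, H. (1952). Die Stabilitätskriterien der Elastomechanik. *Ingenieur-Archiv* 20.

## Appendix A. Details of the Joint Update

The joint step separates over arrows. Eliminating the slacks, as in Rockafellar (1973), gives (3). For a permitted entry with $w_e=1$, it remains to minimize
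$$\tfrac{\mu_A}{\rho}|t|+\tfrac12(t-z_e)^2+\tfrac12\sum_k\big((|t|-\kappa_{ek})^+\big)^2 .$$
The minimizer is $\operatorname{sign}(z_e)\max(r,0)$, where $r$ solves
$$r+\sum_k(r-\kappa_{ek})^+=|z_e|-\mu_A/\rho .$$
The left side is the maximum over $0\le l\le p$ of the increasing functions $(1+l)r-\sum_{i\le l}\kappa_{e(i)}$. So $r$ is the smallest solution of the corresponding linear equations, which proves (4). Permitted entries with $w_e=0$ are soft-thresholded at $\mu_A/\rho$, and the other entries are zero.

## Appendix B. Algorithmic Convergence

Let $x=(x_1,\dots,x_J)$ consist of Euclidean blocks, numbered in update order. Let $\theta_i\ge0$ be proper polyhedral convex functions. A *link* $l$ consists of two indices $i(l)<j(l)$ and a residual
$$R_l(x)=E_lx_{i(l)}+F_lx_{j(l)}-d_l .$$
There are finitely many links, divided into constraints $\mathcal C$ and objective terms $\mathcal Q$. Put $R=(R_l)_{l\in\mathcal C}$ and
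$$\Phi(x)=\sum_i\theta_i(x_i)+\tfrac12\sum_{l\in\mathcal Q}\|R_l(x)\|^2,\qquad L(x,\psi)=\Phi(x)+\langle\psi,R(x)\rangle+\tfrac12\|R(x)\|^2.\tag{6}$$
Assume that, for each $i$, the matrices multiplying $x_i$ have trivial common kernel. Each block problem is then strongly convex.

One iteration minimizes $L$ over $x_1,\dots,x_J$ in turn and sets $\psi^+=\psi+R(x^+)$. From now on, a superscript $+$ on a variable denotes its next iterate. The new point is a Lipschitz function of the *state*
$$\omega=\big(\psi,(F_lx_{j(l)})_l\big).$$
States form a linear space, and we write $\omega^+=T\omega$. By convention $\psi_l=0$ for $l\in\mathcal Q$.

We use two standard facts.

- A feasible convex quadratic program that is bounded below has a minimizer (Frank–Wolfe) and Lagrange multipliers.
- If an affine function $\varphi$ is nonnegative on a polyhedron and has a nonempty zero set $Z$ there, then $\varphi\ge\gamma\operatorname{dist}(\cdot,Z)$ on the polyhedron for some $\gamma>0$ (Hoffman).

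**Lemma 1.** *Compare one step from two states $\omega,\omega'$. Let $u_l,f_l,f_l^+,g_l$ be the differences of $\psi_l$, $F_lx_{j(l)}$, $F_lx^+_{j(l)}$ and $E_lx^+_{i(l)}$, respectively. Then*
$$N_i:=\sum_{i(l)=i}\langle g_l,u_l+g_l+f_l\rangle+\sum_{j(l)=i}\langle f_l^+,u_l+g_l+f_l^+\rangle\le0$$
*for every $i$, and*
$$\|T\omega-T\omega'\|^2-\|\omega-\omega'\|^2=2\sum_iN_i-\sum_l\|g_l+f_l\|^2-\sum_{l\in\mathcal Q}\|g_l+f_l^+\|^2.\tag{7}$$
*In particular, $T$ is nonexpansive.*

*Proof.* Subtract the two optimality conditions for block $i$, and pair the result with the difference of the two minimizers. Monotonicity of $\partial\theta_i$ gives $N_i\le0$. The contribution of link $l$ to $2\sum_iN_i$ is
$$2\langle g_l+f_l^+,u_l\rangle+\|g_l+f_l^+\|^2+\|g_l+f_l\|^2+\|f_l^+\|^2-\|f_l\|^2 .$$
For $l\in\mathcal C$ we have $u_l^+=u_l+g_l+f_l^+$, so the first two terms equal $\|u_l^+\|^2-\|u_l\|^2$. For $l\in\mathcal Q$ the first term vanishes. Summing over links gives (7). ∎

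**Lemma 2.** *If $\min\{\Phi(x):R(x)=0\}$ has a KKT pair, every run converges to a KKT pair.*

*Proof.* A KKT pair gives a fixed point of $T$, so all orbits are bounded. Let $\bar\omega$ be a cluster point of an orbit $(\omega^s)$, and put $\bar\omega^s=T^s\bar\omega$. The sequence $\|\omega^{s+1}-\omega^s\|$ is nonincreasing. By continuity, $\|\bar\omega^{s+1}-\bar\omega^s\|$ equals its limit for every $s$.

Apply Lemma 1 to $\bar\omega^{s+1}$ and $\bar\omega^s$, and call the differences $u_l^s,f_l^s,g_l^s$. Every term on the right of (7) must vanish. Hence $N_i=0$ and $g_l^s=-f_l^s$, and $f_l^{s+1}=f_l^s$ for $l\in\mathcal Q$. For both kinds of link it follows that
$$u_l^{s+1}-f_l^{s+1}=u_l^s-f_l^s .$$
These equal vectors are the successive increments of a bounded sequence, so they are zero. Substituting $u_l^s=f_l^s=-g_l^s$ into $N_i=0$ gives
$$\sum_{i(l)=i}\|f_l^s\|^2=\sum_{j(l)=i}\|f_l^{s+1}\|^2\qquad\text{for all }i,s.$$
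Every link on the right has $i(l)<i$. Induction on $i$ therefore shows that all $f_l^s$ vanish, and so do all $u_l^s$.

Thus $\bar\omega$ is fixed. The distances $\|\omega^s-\bar\omega\|$ are nonincreasing and have a subsequence tending to zero, so $\omega^s\to\bar\omega$. Then $x^s$ converges too. Passing to the limit in the dual update and the block optimality conditions gives the KKT conditions. ∎

The next lemma is a uniform version of the result of Lins (2022).

**Lemma 3.** *For every finite set $\mathcal N$ of vectors there is $q\in(0,1)$ with the following property. Let $T$ be a nonexpansive self-map of a Euclidean space whose graph is a finite union of polyhedra, defined by inequalities with normals in $\mathcal N$. Then every convergent orbit of $T$ approaches its limit at rate $O(q^s)$.*

*Proof.* The limit $\omega^*$ is a fixed point. Near $(\omega^*,\omega^*)$, the graph is a translate of a union of cones with normals in $\mathcal N$. Hence $T(\omega^*+h)=\omega^*+S(h)$ for small $h$, where $S$ is positively homogeneous and nonexpansive. Only finitely many maps $S$ can arise from $\mathcal N$.

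The set $K=\{h:S^nh\to0\}$ is an $S$-invariant cone. It is closed because $S$ is nonexpansive. On the unit sphere of $K$, the continuous functions $\|S^nh\|$ decrease to zero. By Dini's theorem there is $n_0$ with $\|S^{n_0}h\|\le\|h\|/2$ on $K$. The error $\omega^s-\omega^*$ eventually evolves under $S$ and lies in $K$. Take $q=2^{-1/n_0}$, with the largest $n_0$ over the finitely many $S$. ∎

**Lemma 4.** *Let $v$ be the least-norm element of $R(\prod_i\operatorname{dom}\theta_i)$. There are faces $Z_i$ of $\operatorname{dom}\theta_i$ such that, for every run, $(x^s,\psi^s-sv)$ is eventually a run for the problem with residual $R-v$ and with $\theta_i$ restricted to $Z_i$. This problem has a KKT pair, and its solutions are those of $\min\{\Phi(x):R(x)=v\}$.*

*Proof.* The projection inequality gives $\langle v,R(x)\rangle\ge\|v\|^2$ on the domain, and equality is attained. Since the domain is a product, we can write
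$$\langle v,R(x)\rangle-\|v\|^2=\sum_i\varphi_i(x_i),$$
where each $\varphi_i$ is affine with minimum zero on $\operatorname{dom}\theta_i$. Let $Z_i$ be the face on which it vanishes. Every point of the domain with $R(x)=v$ lies in $\prod_iZ_i$.

The problem $\min\{\Phi:R=v\}$ can be written as a feasible convex quadratic program that is bounded below. It therefore has a KKT pair $(x^*,\psi^*)$, which remains one after restriction to the faces.

Because $x_i^*$ also minimizes $\varphi_i$ on $\operatorname{dom}\theta_i$, the sequence $(x^*,\psi^*+sv)$ is a run of the unrestricted iteration with residual $R$. Compare any run with it in (7). This shows that $\psi^s-sv$, $F_lx^s_{j(l)}$ and $E_lx^s_{i(l)}$ are bounded. By the kernel assumption, $x^s$ is bounded.

The optimality condition for block $i$ now says that $x_i^{s+1}$ minimizes $\theta_i+s\varphi_i+\langle b_i^s,\cdot\rangle$, where the vectors $b_i^s$ are bounded. The function $\theta_i$ is Lipschitz on its domain, and $\varphi_i\ge\gamma\operatorname{dist}(\cdot,Z_i)$ there. Comparison with the nearest point of $Z_i$ shows that $x_i^{s+1}\in Z_i$ for all large $s$.

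Finally, put $\hat\psi^s=\psi^s-sv$. Up to a constant,
$$\langle\psi^s,R\rangle+\tfrac12\|R\|^2=\langle\hat\psi^s,R-v\rangle+\tfrac12\|R-v\|^2+(s+1)\langle v,R\rangle .$$
The last term does not change as $x_i$ varies in $Z_i$. Also $\hat\psi^{s+1}=\hat\psi^s+R(x^{s+1})-v$. So for large $s$ the updates are those of the restricted problem. ∎

## Appendix C. Construction of the Counterexamples

Any positive definite $\Sigma$ can be realized by a time series. Take $n=2p$, set the observations at times $0,2,\dots,n$ to zero, and use the columns of $(n\Sigma)^{1/2}$ at the odd times. Then
$$\mathbf X^\top\mathbf X=\mathbf Y^\top\mathbf Y=n\Sigma,\qquad \mathbf X^\top\mathbf Y=0 .$$
The loss is strongly convex. The lag variables decouple from the others, and $B=\tilde B=U_B=0$ is invariant.

### C.1 Proof of Proposition 2

**Reduction.** Permit only the arrows from twelve nodes, indexed by $\mathbb Z_{12}$, to one further node. Let $a,t,u\in\mathbb R^{12}$ be the corresponding entries of $A,\tilde A,U_A$. Let the block of $\Sigma$ on the twelve nodes be $\rho H\succ0$, and let their cross-moments with the target be $\rho b\mathbf 1$. A large target variance, and an identity block for the remaining nodes, make $\Sigma$ positive definite.

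Let $\nu_k^\circ$ be the centered version of $-\tau/2$ times the $k$th unit vector. Every entry of $D\nu_k^\circ+c_k$ is at least $\tau/2$. Let $P$ be the orthogonal projection onto the range of $D$, and write $m=m(\tilde A)$. Consider states with
$$y=0,\qquad D\nu_k=D\nu_k^\circ+Pm,\qquad \xi_k=D\nu_k+c_k-m.\tag{8}$$
The $\nu$-step gives $D\nu_k^+=D\nu_k+P(m^+-m)$. Therefore (8) persists, with strictly positive slacks, as long as $\|t\|<\tau/2$. With $\mu=\mu_A/\rho$ and $\Gamma=(I+H)^{-1}$, the iteration reduces to
$$\begin{gathered}a^+=\Gamma(b\mathbf 1+t-u),\qquad z^+=a^++u,\\ t^+=\operatorname{sign}(z^+)\frac{\max(|z^+|+p|t|-\mu,\,0)}{1+p},\qquad u^+=z^+-t^+ .\end{gathered}\tag{9}$$
Signs, absolute values and products of vectors are taken entrywise.

**A periodic solution.** Let $\Gamma$ be the symmetric circulant matrix with eigenvalue $1/2$ on constants, $1-\epsilon$ on the span of $\cos(\pi j/6)$ and $\sin(\pi j/6)$, and $\epsilon$ on the remaining Fourier modes. For $0<\epsilon<1$, the matrix $H=\Gamma^{-1}-I$ is positive definite.

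We seek a travelling wave $t_j^{(s)}=t(s-j)$, $z_j^{(s)}=z(s-j)$, with $u=z-t$. Write $t=\sigma r$, where $\sigma(0)=-1$ and $\sigma(j)=1$ otherwise. Let $(Vf)(j)=f(j-1)$. The wave solves (9) if $r>0$, $\sigma z>0$ and
$$z=b\mathbf 1+K(\sigma r),\qquad p(I-V)r=\sigma z-r-\mu\mathbf 1,\tag{10}$$
where $K=(I-V(I-\Gamma))^{-1}V(2\Gamma-I)$. The matrix $K$ is defined and continuous at $\epsilon=0$ as well.

Define $z$ by the first equation of (10). Write bars for averages, and $P_0$ for subtraction of the average. The second equation follows from the square linear system
$$\bar r=1,\qquad \overline{\sigma z}=1+\mu,\qquad (I-V)r=p^{-1}P_0(\sigma z-r)\tag{11}$$
in $(r,b)$, whose last equation takes values in the mean-zero vectors. At $(\epsilon,\mu,p^{-1})=(0,0,0)$ this system forces $r=\mathbf 1$. It is nonsingular there because $\bar\sigma=5/6\ne0$.

At this parameter value, $K$ annihilates constants. It multiplies the mode $\zeta^j$ by $\zeta^{-1}$ for $\zeta=e^{\pm i\pi/6}$, and by $-1/(\zeta-1)$ for the other nontrivial twelfth roots of unity. Fourier inversion gives $z(j)=b-k(j)$, where for $j=1,\dots,12$
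$$k(j)=\frac{2j-13}{12}+\frac16\Big[(\sqrt3-1)\cos\frac{\pi j}6+(3+\sqrt3)\sin\frac{\pi j}6\Big].$$
Here $k(12)=(9+2\sqrt3)/12$. The condition $\overline{\sigma z}=1$ reads $5b+k(12)=6$. Therefore
$$b=\frac{63-2\sqrt3}{60}>0.99,\qquad z(0)=\frac{3-2\sqrt3}{10}<0 .$$
The bracket in $k(j)$ is at most $(16+4\sqrt3)^{1/2}<4.8$, and it is negative for $7\le j\le11$. Hence $k(j)<0.8$ for $1\le j\le11$, and $\sigma z>0$.

By continuity, (11) has a solution with $0<r<2$ and $\sigma z>0$ whenever $\epsilon$, $\mu$ and $1/p$ are small. Equations (10) are homogeneous in $(r,z,b,\mu)$. Scaling by $\tau/20$ gives an orbit of least period 12 with $\|t\|<\tau/2$, for every sufficiently small $\mu_A/(\rho\tau)$.

**Attraction.** Along this orbit all inequalities that select branches are strict, so nearby updates are affine. Now let $a_s,t_s,u_s$ be deviations from the orbit, and let $\sigma_s$ be its sign vector. Put $r_s=\sigma_st_s$ and write $\Delta$ for a backward difference. From (9),
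$$u_s=p\sigma_s\Delta r_s,\qquad a_s=t_s+\Delta u_s,\qquad Ha_s=-\Delta t_s-u_s .$$
Expanding $\langle a_s,Ha_s\rangle+\langle t_s,u_s\rangle$ shows that $E_s=\|u_s\|^2+(1+p)\|t_s\|^2$ satisfies
$$\Delta E_s=-2\langle a_s,Ha_s\rangle-p\|\Delta r_s\|^2-\|\Delta t_s+\Delta u_s\|^2 .$$
Suppose $\Delta E_s=\Delta E_{s+1}=0$. Then $u_s=u_{s+1}=a_{s+1}=0$, so $t_{s+1}=0$ and $E_{s-1}=E_{s+1}=0$. The twelve-step linear map on $(t,u)$ is therefore a strict contraction in the norm $E^{1/2}$.

Near zero, the lag variables satisfy
$$\tilde B^+=0,\qquad B^+=(\tilde B-U_B)(I+\Sigma/\rho)^{-1},\qquad U_B^+=U_B+B^+ .$$
This map has spectral radius below one. So the twelve-step map on $(t,u,B,\tilde B,U_B)$ is a local affine contraction in a suitable norm. Its coefficients depend continuously on the time series. Hence an attracting orbit with the same signs persists for all nearby data.

Finally, perturb the whole initial point slightly. The slacks stay positive, so (8) holds after one iteration with a slightly changed $\nu^\circ$. The remaining entries of $U_A$ are constant and affect nothing. This proves the claim on an open set. ∎

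### C.2 Proof of Proposition 3

We place an eigenvalue of the local linear iteration on the unit circle. The construction was suggested by destabilization through damping in mechanics (Ziegler, 1952).

**A saddle point.** Divide the nodes into $1$, $2$ and two sets $\mathcal I,\mathcal J$. Let $N=|\mathcal I|=\lfloor bp\rfloor$, where $b\in(0,1)$ is chosen below. Permit the arrows $1\to2$, $2\to\mathcal I$ and $\mathcal J\to\mathcal I$. Set $w=0$ exactly on $1\to2$ and $\mathcal J\to\mathcal I$.

Let $A^*=\tilde A^*$ equal $\tau$ on $2\to\mathcal I$ and zero elsewhere. Then $m(A^*)=\tau$ on the permitted arrows and is zero on the others. Define $\nu_k^*/\tau$, before centering, by the table.

| $k$ | node 1 | node 2 | $\mathcal I$ | $\mathcal J$ | tight arrows $S_k$ |
|---|---|---|---|---|---|
| $1$ | 0 | 1 | 1 | 1/2 | $1\leftrightarrow2,\ 2\to\mathcal I,\ \mathcal I\to1$ |
| $2$ | 0 | 0 | 1 | 1/2 | $1\leftrightarrow2,\ 2\leftrightarrow\mathcal I,\ \mathcal I\to1$ |
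| in $\mathcal I$ | 0 | 0 | 0 at $k$, else 1/2 | 0 | $1\to2,\ 2\leftrightarrow k,\ k\to1,\ \mathcal J\leftrightarrow k$ |
| in $\mathcal J$ | 1/3 | 1/2 | 1 | 0 at $k$, else 1/2 | $k\leftrightarrow\mathcal I$ |

Substitution shows that $\xi_k^*=D\nu_k^*+c_k-m(A^*)$ vanishes on $S_k$ and is positive elsewhere.

Every arrow of $S_k$ lies on a directed cycle in $S_k$. Let $y_k^*$ be the sum of the indicators of all simple directed cycles in $S_k$, multiplied by a positive constant common to all $k$. Then $D^\top y_k^*=0$, and $y_k^*$ is positive exactly on $S_k$. The sum $\bar y=\sum_ky^*_{ek}$ is the same for all arrows $e$ in $2\to\mathcal I$, and it can be made arbitrarily small.

For $h>0$, set
$$\gamma=\tau+\frac{\mu_A/\rho+\bar y}{h},\qquad \Sigma=\rho h\,(I+\gamma\mathbf 1_{\mathcal I}e_2^\top)(I+\gamma\mathbf 1_{\mathcal I}e_2^\top)^\top .$$
Let $U_A^*=\mu_A/\rho+\bar y$ on $2\to\mathcal I$, and zero elsewhere. With zero lag variables, these values satisfy the KKT conditions and give a saddle point. The entries of $A,\tilde A,U_A$ on the other permitted arrows decouple and stay zero.

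**The local iteration.** Consider deviations $a,t,u$ of $A,\tilde A,U_A$ that are common to all arrows $2\to\mathcal I$. Let $\chi$ be the indicator of these arrows, and write $S_k$ also for the coordinate projection onto the tight arrows. Let $\nu_k,\xi_k,y_k$ now denote deviations, and put $r_k=t\chi-D\nu_k$.

Near the saddle point, the conditions $\xi_k=-(I-S_k)r_k$ and $y_k=S_ky_k$ are preserved. For deviations symmetric under permutations of $\mathcal I$ and of $\mathcal J$, the iteration is exactly
$$\begin{gathered}(1+h)a^+=t-u,\qquad u^+=u+a^+-t^+=p(t^+-t)+\sum_k(S_kr_k+y_k)_e,\\ D^\top(r_k^+-r_k+S_kr_k+y_k)=0,\qquad y_k^+=y_k+S_kr_k^+,\end{gathered}\tag{12}$$
where $e$ is any arrow in $2\to\mathcal I$.

Seek a solution proportional to $\zeta^s$, with amplitudes $t=1$ and $\nu_k=x^k$. Put
$$\delta=\zeta-1,\qquad z=\frac{2\zeta-1}{2p\delta^2},\qquad W=\frac{\zeta(\delta+\zeta h)}{\delta(\zeta+\delta h)} .$$
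Then $u=-(\delta+\zeta h)/(\zeta+\delta h)$ and $y_k=\zeta S_kr_k/\delta$. Since $D^\top D=2pI$ on centered vectors, the remaining equations of (12) become
$$x^k=\frac{D^\top\chi}{2p}+zD^\top S_k(\chi-Dx^k),\tag{13}$$
$$f_p(z)+\frac Wp=0,\qquad\text{where } f_p(z)=1+2z(g_1+g_2+g_{\mathcal I}).\tag{14}$$
Here $g_1,g_2,g_{\mathcal I}$ are the values of $\chi-Dx^k$ on an arrow $2\to i$, for $k=1,2,i$ respectively.

**The limit of $f_p$.** Let $Q(z)=1+5z+5z^2$, and let $z_*=(\sqrt5-5)/10$ be its larger root. We solve (13) for $z$ in a small complex disc around a point $z_0\in(-1/3,z_*)$, dropping the superscript $k$.

For $k\in\mathcal J$, the matrix $I+zD^\top S_kD$ has eigenvalues $1$, $1+2z$ and $1+2(N+1)z$. It is invertible for large $p$.

For $k\in\{1,2\}$, put $\iota=k-1$ and $g=1-x_{\mathcal I}+x_2$. Then $x_{\mathcal J}=0$, and
$$\begin{aligned}x_{\mathcal I}&=\tfrac1{2p}+z[g-\iota(x_{\mathcal I}-x_2)-(x_{\mathcal I}-x_1)],\\ x_2&=-\tfrac N{2p}+z[2(x_1-x_2)-Ng+\iota N(x_{\mathcal I}-x_2)],\\ x_1&=z[2(x_2-x_1)+N(x_{\mathcal I}-x_1)].\end{aligned}$$
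Divide the last two equations by $N$ and let $p\to\infty$. The limiting system is nonsingular, with $x_{\mathcal I}=x_1=0$ and $g=\iota(1-g)$. Thus $g_1\to0$ and $g_2\to1/2$.

For $k\in\mathcal I$, put $g=1-x_k+x_2$. Then $x=1/(2p)$ on $\mathcal I\setminus\{k\}$, and
$$\begin{aligned}x_{\mathcal J}&=2z(x_k-x_{\mathcal J}),\\ x_k&=\tfrac1{2p}+z[g+x_1+x_2-2x_k+2|\mathcal J|(x_{\mathcal J}-x_k)],\\ x_2&=-\tfrac N{2p}+z[x_1+x_k-2x_2-g],\\ x_1&=z[x_k+x_2-2x_1].\end{aligned}$$
Divide the second equation by $|\mathcal J|$. In the limit, $x_k=x_{\mathcal J}=0$ and
$$(1+2z)x_1-zx_2=0,\qquad (1+3z)x_2-zx_1=-b/2-z .$$
The determinant of this pair is $Q(z)\ne0$. Consequently $f_p$ is a real rational function, holomorphic on the disc for large $p$, and it converges uniformly there to
$$f(z)=1+3z-(b+2z)G(z),\qquad G(z)=\frac{z(1+2z)}{Q(z)} .$$

**Choice of $b$.** On $[-1/3,z_*)$ we have $Q<0$ and $G-1=-(1+3z)(1+z)/Q\ge0$. Hence the function $\beta(z)=(1+3z)/G(z)-2z$ satisfies $0<\beta(z)\le1+z<1$. Also $f=G\,(\beta-b)$.

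The product $G\beta'$ equals $1$ at $-1/3$. The function $1/G$ is smooth at $z_*$, vanishes there and is positive to its left, so $\beta'(z_*)\le-2$. It follows that $G\beta'\to-\infty$ as $z\uparrow z_*$. We can therefore choose $z_0\in(-1/3,z_*)$ with $G(z_0)\beta'(z_0)=-2h_0$. Taking $b=\beta(z_0)$ gives
$$f(z_0)=0,\qquad f'(z_0)=-2h_0.\tag{15}$$

**A root on the unit circle.** For $\zeta=e^{i\theta}$,
$$z=-\frac{2-\cos\theta+i\sin\theta}{4p(1-\cos\theta)} .$$
Given a real $x$ near $z_0$, define $\theta\in(0,\pi)$ by $1-\cos\theta=1/(-4px-1)$. Then $\operatorname{Re}z=x$ and $\theta\asymp p^{-1/2}$. Uniformly for $(x,h)$ near $(z_0,h_0)$,
$$p\theta\operatorname{Im}z\to-\tfrac12,\qquad \theta W\to-ih .$$
Since $f_p$ is real on the real axis, Taylor's formula and Cauchy's estimates give the uniform limit
$$\Big(\operatorname{Re}\big[f_p(z)+W/p\big],\ -p\theta\operatorname{Im}\big[f_p(z)+W/p\big]\Big)\longrightarrow\Big(f(x),\ h+\tfrac12f'(x)\Big).$$
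Consider the rectangle $|h-h_0|\le h_0/2$, $|x-z_0|\le\epsilon$, with $\epsilon$ small. By (15), the first coordinate of the limit has strictly opposite signs on the sides $x=z_0\pm\epsilon$. The second has strictly opposite signs on the other two sides. The same holds for the map on the left when $p$ is large. By the Poincaré–Miranda theorem, a continuous map with these boundary signs has a zero in the rectangle. Thus (14) holds for some $h\in[h_0/2,3h_0/2]$ and $\theta\in(0,\pi)$. Neither depends on $\rho,\tau,\mu_A,\mu_B$ or $\bar y$.

The real part of the resulting solution of (12) is bounded. After multiplication by any sufficiently small $\alpha>0$, it stays in the region where (12) is the exact iteration. On the arrows $2\to\mathcal I$ this orbit has
$$\tilde A_e^{(s)}=\tau+\alpha\cos(s\theta),$$
which does not converge. Finally, $\|\Sigma\|_{\rm op}\le\rho h(1+\gamma\sqrt N)^2$. This is at most $2h_0\rho$ when $\tau$, $\mu_A/\rho$ and $\bar y$ are sufficiently small. ∎
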